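\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{Time Series Prediction without Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a time series can be predicted as well as by a forecaster who sees its past noise terms. For linear predictors, the classical condition is that the filter be minimum phase. We prove the corresponding theorem for arbitrary predictors: the past of a causal linear process with i.i.d.\ finite-variance noise determines the past noise \emph{if and only if} the filter is minimum phase or the noise has differential entropy $-\infty$. The second condition holds for every law without a density, and it also suffices for Lipschitz nonlinear models. This decides, for each bounded i.i.d.\ noise, the conjecture of Anava, Hazan, Mannor and Shamir that sublinear regret against the best ARMA model is possible for all moving average coefficients. For a known noise law of information dimension below one, we obtain regret $O(\log^2T)$ with no condition on the moving average roots. For adversarial noise that vanishes with positive probability, we obtain regret $O(\log T)$.
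\end{abstract}

\section{Introduction}

An autoregressive moving average (ARMA) model predicts the next signal from recent signals and recent noise terms. The signals are observed and the noise terms are not. The usual remedy is to assume that the moving average polynomial has no zero in the unit disc, so that a linear filter recovers the noise. Models that violate this assumption arise in deconvolution and in macroeconomics, where they are called non-minimum phase or non-fundamental \cite{Ros00,LR94,GMR20}.

Anava, Hazan, Mannor and Shamir \cite{AHMS13} introduced regret minimization for ARMA prediction. Their benchmark is unusually strong, since it is given the true past noise. They matched it for a wide class of noise distributions, assuming that the moving average coefficients satisfy $\sum_i|\beta_i|<1-\varepsilon$, and they conjectured that no assumption on $\beta$ is needed.

When the polynomial has a zero in the open disc, no linear filter can match this benchmark. The conjecture is therefore a question about the power of nonlinear prediction. We show that its answer depends on a single property of the noise: whether the differential entropy is finite.

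\subsection{Summary of results}
Our main result is Theorem \ref{main}. If the noise has entropy $-\infty$, then it is a function of the present and past signals, for every square-summable causal filter and every Lipschitz nonlinear one. If the entropy is finite, then a linear filter allows this only when it is minimum phase. The theorem also bounds the excess prediction error when the entropy is finite but very negative.

Theorem \ref{online} gives the consequences for regret. If the entropy is finite and there is a zero in the open disc, every algorithm has linear regret, so the conjecture is false in general. In all other cases a single algorithm has sublinear regret. The $O(\log^2T)$ rate of \cite{AHMS13} holds for every $\beta$ if the noise has information dimension below one and its law belongs to a known finite-dimensional family.

Finally, \cite{AHMS13} ask for noise models between the independent and the fully adversarial in which one can compete with the best coefficients in hindsight. Theorem \ref{adv} gives one: it suffices that each noise term vanish with conditional probability at least $p>0$.

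\subsection{Related work}
The closest work is that of Kanter \cite{Kan79} and of Shepp, Slepian and Wyner \cite{SSW80}. They bound the nonlinear prediction error of a moving average from below in terms of the entropy of the noise, and \cite{SSW80} computes optimal predictors in first-order examples; see also \cite{Ros00}. The negative half of our characterization follows from their entropy argument. Their bounds are vacuous at entropy $-\infty$, and our contribution is to show that prediction then always matches the benchmark.

For finitely valued noise and finite filters, such a conclusion follows from a classical Shannon entropy argument of the kind used for hidden Markov models (see \cite{RvH15}). That argument fails once the noise has a continuous component. Blind deconvolution \cite{Don81,GG96} identifies non-minimum phase filters from non-Gaussian data, but its inverse filters use future signals. We are not aware of an earlier characterization of recovery from the past, even for $X_t=\epsilon_t+2\epsilon_{t-1}$.

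In online learning, the condition on $\beta$ was relaxed to invertibility in \cite{XBF16}. Work on Kalman filtering and linear dynamical systems \cite{KMTM19,TP20,GLS20,RJR20,PZ26} competes with linear filters of the observations. In the non-invertible case those benchmarks themselves have linear regret against the one considered here.

Two ideas in the proof have analogues in dynamics. Lemma \ref{balance} resembles Ruelle's inequality \cite{Rue78}, and our scale-by-scale study of entropy under convolution is inspired by \cite{Hoc14}. We use no result from either paper.

\section{Preliminaries and model}
Logarithms are natural, $C$ and $c$ are positive absolute constants, and $Z$ is a standard Gaussian independent of everything else. We write $\mmse(W\mid\G)=\E(W-\E[W\mid\G])^2$. We use the chain rule for conditional mutual information $I(\cdot\,;\cdot\mid\cdot)$, the data processing inequality, and the continuity of $I(X;\G\mid\F)$ along increasing sequences of $\sigma$-fields $\G$ \cite{Gra11}.

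\subsection{Time series modelling}
Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ with law $\mu$, mean zero and variance $0<\sigma^2<\infty$. The differential entropy $h(\mu)$ is $-\int f\log f$ if $\mu$ has a density $f$, and $-\infty$ otherwise. A \emph{causal series} is
\[
X_t=W_t+\epsilon_t,
\]
where, for some $L\ge2$, the term $W_t$ has one of two forms:
\begin{itemize}
\item \emph{Linear:} $W_t=\sum_{i\ge1}\psi_i\epsilon_{t-i}$, with $\sum_i\psi_i^2\le L^2$.
\item \emph{Lipschitz:} $W_t=F(\epsilon_{t-1},\epsilon_{t-2},\dots)$, with $|F(x)-F(y)|\le\sum_iL_i|x_i-y_i|$ and $\sum_iL_i\le L$. Here $F$ is defined on the sequences with $\sum_iL_i|x_i|<\infty$.
\end{itemize}
The best predictor of $X_t$ from all earlier signals has mean squared error $\sigma^2+\Ex$, where
\[
\Ex=\mmse(W_1\mid X_0,X_{-1},\dots).
\]
We call the series \emph{recoverable} if $\Ex=0$. Equivalently, $\epsilon_t$ is almost surely a measurable function of $X_t,X_{t-1},\dots$.

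For a linear series put $\psi(z)=1+\sum_i\psi_iz^i$ and
\[
M=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|\psi(e^{\mathrm i\omega})|\,d\omega\Big)\ge1 .
\]
By the Kolmogorov--Szeg\H{o} formula, the best \emph{linear} predictor has error $M^2\sigma^2$ \cite{BD91}. The filter is \emph{minimum phase} if $M=1$.

The $\mathrm{ARMA}(k,q)$ model, with $q\ge1$, is
\begin{equation}\label{arma}
X_t=\sum_{i=1}^k\alpha_iX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t .
\end{equation}
Let $A(z)=1-\sum_i\alpha_iz^i$ and $B(z)=1+\sum_i\beta_iz^i$. If $A$ has no zero in the closed unit disc, the stationary solution is a linear series with $\psi=B/A$. By Jensen's formula, $M>1$ exactly when $B$ has a zero in the open disc.

\subsection{The online setting}
The learner starts with $X_{1-k},\dots,X_0$. In round $t$ it predicts $\tilde X_t$ and then observes $X_t$. It is never shown the coefficients or the noise. As in \cite{AHMS13}, the comparator with coefficients $(\alpha',\beta')$ uses the true noise and suffers
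\[
f_t(\alpha',\beta')=\Big(X_t-\sum_{i=1}^k\alpha'_iX_{t-i}-\sum_{i=1}^q\beta'_i\epsilon_{t-i}\Big)^2 .
\]
Since $\epsilon_t$ is centered and independent of the past, the regret is
\begin{equation}\label{regret}
R_T=\sum_{t=1}^T\E(X_t-\tilde X_t)^2-\min_{\alpha',\beta'}\sum_{t=1}^T\E f_t(\alpha',\beta')
=\sum_{t=1}^T\E(W_t-\tilde X_t)^2 .
\end{equation}

\subsection{Our assumptions}\label{assume}
Theorem \ref{main} concerns all causal series. In Section \ref{sec:alg} we also assume:
\begin{enumerate}
\item The polynomial $A$ has no zero in the closed unit disc, and $X$ is the stationary solution of \eqref{arma}.
\item The signal and the noise are bounded: $|X_t|\le1$ and $|\epsilon_t|\le1$. Hence $|W_t|\le1$.
\end{enumerate}
Nothing is assumed about the zeros of $B$. In that section $L$ denotes any number with $L\ge2+\|\beta\|_1$.

\section{Prediction without invertibility}

\subsection{Parameters of the noise}\label{params}
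For $\epsilon\sim\mu$ define
\[
D_n=h(\epsilon+Z)-h(\epsilon+2^{-n}Z).
\]
This measures the structure of $\mu$ that is visible down to scale $2^{-n}$. It increases to $D_\infty=h(\epsilon+Z)-h(\mu)$. Indeed, adding an independent variable cannot decrease entropy, and $\limsup_{r\to0}h(\epsilon+rZ)\le h(\mu)$ by lower semicontinuity of relative entropy with respect to a Gaussian. Thus $h(\mu)=-\infty$ if and only if $D_n\to\infty$.

Let $p_u$ be the density of $\epsilon+\sqrt uZ$ and let $J(u)=\int(p_u')^2/p_u$ be its Fisher information. We use the standard facts \cite{McK66,Vil00}
\begin{equation}\label{heat}
J(u)\le\frac1u,\qquad \frac{d}{du}h(\epsilon+\sqrt uZ)=\frac{J(u)}2,\qquad
J'(u)=-\int p_u\big((\log p_u)''\big)^2 .
\end{equation}
Set $\kappa_j=4^{-j}J(4^{-j})\in(0,1]$. Call scale $j$ \emph{regular} if $\kappa_{j+1}\le2\kappa_j$. Put $\kappa_j^*=\kappa_j$ if $j$ is regular, and $\kappa^*_j=0$ otherwise.

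\subsection{The entropy dichotomy}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Every causal series with $h(\mu)=-\infty$ is recoverable.
\item[(b)] A linear series is recoverable if and only if $M=1$ or $h(\mu)=-\infty$.
\item[(c)] Every causal series with $|X_t|\le1$ satisfies $\Ex\le3L\exp(-c\sqrt{D_\infty}/L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to show the predictor the past noise at precision $2^{-j}$. Suppose this is useful for some $j$. Stationarity then forces $W_1$ to remain uncertain at every finer precision. Whenever $\mu$ has structure at a given scale, $X_1$ carries information about the uncertainty at that scale. The total information is bounded, so $\mu$ can have only a bounded amount of structure. The lemmas that make this precise are stated and proven below.

\medskip\noindent\textbf{Step 1}: Let $b_t(\cdot)$, $t\in\mathbb Z$, be independent Brownian motions, independent of the noise, and set
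\[
Y_t^j=\epsilon_t+b_t(4^{-j}).
\]
Let $\F=\sigma(X_t:t\le0)$, and let $\G_j$ be generated by $\F$ and all $Y_t^i$ with $t\le0$ and $0\le i\le j$. Put
\[
I_j=I(X_1;\G_j\mid\F),\qquad v_j=\mmse(W_1\mid\G_j).
\]
For $i<j$ the differences $Y^i-Y^j$ are independent of $(\epsilon,Y^j)$. They can therefore be omitted from $\G_j$ in computing these two quantities.

Apply Lemma \ref{balance} with $s=0$ and $\F_0=\F$. By stationarity, the $t$-th terms of its two sums are
\[
I(X_1;Y^j_{2-t},\dots,Y^j_0\mid\F)\qquad\text{and}\qquad\mmse(W_1\mid\F,Y^j_{2-t},\dots,Y^j_0).
\]
These converge to $I_j$ and $v_j$. Dividing by the number of terms gives
\begin{equation}\label{stat}
I_j\le\tfrac12\,4^jv_j\qquad\text{for all }j\ge0 .
\end{equation}

\noindent\textbf{Step 2}: Let $\hat W_j$ be obtained by substituting $Y^j$ for $\epsilon$ in the formula for $W_1$. In the linear case, $2^j(W_1-\hat W_j)/L$ is a centered Gaussian of variance at most one. In the Lipschitz case, its absolute value is at most a convex combination of absolute values of standard Gaussians. Since $\E e^{Z^2/4}=\sqrt2$, condition \eqref{tail} of Lemma \ref{growth} holds in both cases. By \eqref{stat}, that lemma applies for every $n$ and $\delta$.

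If $I_m>0$ for some $m$, the lemma with $\delta=\min(I_m,1/2)$ bounds $D_n$ independently of $n$. So $h(\mu)=-\infty$ implies $I_m=0$ for all $m$. Then
\[
\E[W_1\mid\G_m]=\E[X_1\mid\G_m]=\E[X_1\mid\F]=\E[W_1\mid\F],
\]
and $\Ex=v_m\le\E(W_1-\hat W_m)^2\to0$. This proves (a).

For (c) we may assume $D_\infty<\infty$. Take $\delta=L\exp(-\sqrt{D_\infty/(2C_0)}/L)$, with $C_0$ from Lemma \ref{growth}. If $\delta>1/2$ then $\Ex\le1\le3\delta$. Otherwise the second part of that lemma, with $\nu=1$ and $n$ large, gives $\Ex\le3\delta$.

\medskip\noindent\textbf{Step 3}: If $M=1$, a linear predictor attains error $\sigma^2$, so the series is recoverable. It remains to show that a recoverable linear series with $h(\mu)>-\infty$ has $M=1$. We follow the entropy approach of \cite{Kan79,SSW80}.

The inequality of Zamir and Feder \cite{ZF93} states that if $\xi$ is a finite vector of independent variables of law $\mu$, and $Q$ has $n$ linearly independent rows, then
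\[
h(Q\xi)\ge nh(\mu)+\tfrac12\log\det QQ^\top .
\]
Apply it to the part of $(X_1,\dots,X_n)$ generated by $\epsilon_{-N},\dots,\epsilon_n$. Adding the independent remainder cannot decrease entropy. Letting $N\to\infty$, we get
\[
h(X_1,\dots,X_n)\ge nh(\mu)+\tfrac12\log\det\Gamma_n\ge n\big(h(\mu)+\log M\big),
\]
where $\sigma^2\Gamma_n$ is the covariance matrix. The last inequality holds because $\det(\sigma^2\Gamma_n)$ is a product of $n$ linear prediction errors, each at least $M^2\sigma^2$.

The entropies $h(X_t\mid X_1,\dots,X_{t-1})$ are finite and decrease to $h(X_1\mid\F)$. Hence $h(X_1\mid\F)\ge h(\mu)+\log M$. If $W_1$ is $\F$-measurable then $h(X_1\mid\F)=h(\mu)$, so $M=1$.
\end{proof}

We turn to the lemmas. The first says that side information cannot be used up faster than it is supplied.

\begin{lemma}\label{balance}
Let $\Xi$ be a random element independent of the Brownian motions. Suppose the noise terms and the square-integrable variables $X_t=W_t+\epsilon_t$, $1\le t\le S$, are functions of $\Xi$. Let $\F_0\subset\sigma(\Xi)$, and let $\F_t$ be generated by $\F_0$ and $X_1,\dots,X_t$. Fix integers $j,s\ge0$ and write $\mathbf Y_t=(Y^j_{1-s},\dots,Y^j_t)$. Then
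\[
\sum_{t=1}^SI(X_t;\mathbf Y_{t-1}\mid\F_{t-1})\le\frac s2\log(1+4^j\sigma^2)+\frac{4^j}2\sum_{t=1}^S\mmse(W_t\mid\F_{t-1},\mathbf Y_{t-1}).
\]
\end{lemma}

\begin{proof}
Put $a_t=I(\Xi;\mathbf Y_t\mid\F_t)$. The capacity bound for the Gaussian channel gives $0\le a_t\le\frac{s+t}2\log(1+4^j\sigma^2)$. Since $X_t$ is a function of $\Xi$, the chain rule gives
\begin{align*}
a_{t-1}&=I(\Xi;\mathbf Y_{t-1}\mid\F_t)+I(X_t;\mathbf Y_{t-1}\mid\F_{t-1}),\\
a_t&=I(\Xi;\mathbf Y_{t-1}\mid\F_t)+I(\Xi;Y^j_t\mid\F_t,\mathbf Y_{t-1}).
\end{align*}
Let $\hat\epsilon_t=X_t-\E[W_t\mid\F_{t-1},\mathbf Y_{t-1}]$, which is determined by $(\F_t,\mathbf Y_{t-1})$. Given $(\Xi,\mathbf Y_{t-1})$, the law of $Y_t^j$ is $\mathcal N(\epsilon_t,4^{-j})$. Mutual information is at most the expected divergence from any reference law determined by the conditioning variables. Therefore
\[
I(\Xi;Y^j_t\mid\F_t,\mathbf Y_{t-1})\le\E\,\mathrm{KL}\big(\mathcal N(\epsilon_t,4^{-j})\,\|\,\mathcal N(\hat\epsilon_t,4^{-j})\big)=\frac{4^j}2\mmse(W_t\mid\F_{t-1},\mathbf Y_{t-1}).
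\]
Subtract the two identities and sum over $t$.
\end{proof}

The second lemma shows that small translations are detectable at regular scales, and that these scales account for a constant fraction of $D_n$. We write $g_x=g(\cdot-x)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

\begin{lemma}\label{scales}
We have $D_n\le\frac32n$ and $D_n\le2+3\sum_{j=1}^n\kappa_j^*$. For each regular $j$ there is $u>0$ such that $g=\sqrt{p_u}$ satisfies
\begin{align}
\|g-g_x\|^2&\le2\cdot4^j\kappa_j\,x^2&&\text{for all }x,\label{up}\\
\|g-g_x\|^2&\ge\tfrac1{18}\,4^j\kappa_j\,x^2&&\text{for }|x|\le2^{-j}.\label{low}
\end{align}
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{j=1}^n\kappa_j\le n$. By \eqref{heat}, $J$ is decreasing and $D_n=\frac12\int_{4^{-n}}^1J\le\frac32\Sigma$. An irregular scale has $\kappa_j<\kappa_{j+1}/2$, so $\Sigma\le\sum_{j=1}^n\kappa^*_j+(\Sigma+1)/2$. This gives both bounds on $D_n$.

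For any $u>0$ let $g=\sqrt{p_u}$ and $\phi=(\log p_u)'$. Then $g'=g\phi/2$ and $g''=g(\phi'/2+\phi^2/4)$. Both $\phi$ and $\phi'$ are polynomials in conditional moments of $Z$ given $\epsilon+\sqrt uZ$, so they have all moments under $p_u$. Integration by parts gives $\int p_u\phi^4=-3\int p_u\phi^2\phi'$. We obtain the known relations (cf.\ \cite{LT95})
\[
\|g'\|^2=\frac{J(u)}4,\qquad\|g''\|^2=\frac14\int p_u(\phi')^2-\frac1{48}\int p_u\phi^4\le-\frac{J'(u)}4 .
\]
Plancherel's theorem and $y^2-y^4/12\le2-2\cos y\le y^2$ now yield
\begin{equation}\label{planch}
\frac{x^2}4J(u)+\frac{x^4}{48}J'(u)\le\|g-g_x\|^2\le\frac{x^2}4J(u).
\end{equation}
If $j$ is regular, then $4^j\kappa_j\le J\le8\cdot4^j\kappa_j$ on $[4^{-j-1},4^{-j}]$. By the mean value theorem, some $u$ in this interval has $-J'(u)\le\frac{28}3\,16^j\kappa_j$. For this $u$, the right side of \eqref{planch} gives \eqref{up}. The left side is at least $\frac14\,4^j\kappa_jx^2(1-\frac79\,4^jx^2)$, which gives \eqref{low}.
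\end{proof}

The third lemma is the core of the argument.

\begin{lemma}\label{growth}
Let $W$ be square integrable, let $\F\subset\G_0\subset\dots\subset\G_n$, and let $\epsilon\sim\mu$ be independent of $(W,\G_n)$. Put $X=W+\epsilon$, $I_j=I(X;\G_j\mid\F)$ and $v_j=\mmse(W\mid\G_j)$. Let $L\ge2$ and $0<\delta\le1/2$. Suppose that for each $j\le n$ there is a $\G_j$-measurable $\hat W_j$ with
\begin{equation}\label{tail}
\E\exp\Big(\frac{4^j(W-\hat W_j)^2}{4L^2}\Big)\le2,
\end{equation}
and that
\begin{equation}\label{bal}
I_j\le\tfrac12(4^jv_j+\delta).
\end{equation}
Then the following hold, with absolute constants $C$ and $C_0\ge1$.
\begin{enumerate}
\item[(i)] If $I_m\ge\delta$ for some $m\le n$, then $D_n\le C\big(m+L^2\log^2(L/\delta)\big)$.
\item[(ii)] If $D_n\ge C_0L^2\log^2(L/\delta)$, and the law of $X$ given $\F$ is sub-Gaussian with variance proxy $\nu$, then $\mmse(W\mid\F)\le(1+2\nu)\delta$.
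\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $I_j$ is nondecreasing and $v_j$ is nonincreasing. Jensen's inequality and \eqref{tail} give $4^jv_j\le3L^2$. Assume $I_m\ge\delta$. Then \eqref{bal} implies
\begin{equation}\label{sandwich}
\delta\le I_j\le4^jv_j\le3L^2\qquad(m\le j\le n).
\end{equation}

\noindent\textbf{Step 1}: We show that the uncertainty in $W$ given $\G_j$ is not due to large deviations. Fix $m\le j\le n$. Let $W'$ be a conditionally independent copy of $W$ given $\G_j$, and put $\xi=2^j(W-W')$. Then $\E\xi^2=2\cdot4^jv_j$. By \eqref{tail} and Cauchy--Schwarz, $\E\exp(\xi^2/(16L^2))\le2$. Since $\xi^2\le32L^2\exp(\xi^2/(32L^2))$, for every $K>0$ we have
\[
\E\big[\xi^2;\,|\xi|>K\big]\le64L^2e^{-K^2/(32L^2)} .
\]
Let $l$ be the least integer with $4^l\ge32L^2\log(64L^2/\delta)$. For $K=2^l$ the right side is at most $\delta\le4^jv_j$. Therefore
\begin{equation}\label{bulk}
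\E\big[(W-W')^2;\,|W-W'|\le2^{-(j-l)}\big]\ge v_j .
\end{equation}

\noindent\textbf{Step 2}: We claim that if $m+l<j<j'\le n$ and $v_{j'}\le v_j/576$, then
\begin{equation}\label{gain}
I_{j'}-I_j\ge\frac1{144}\,4^{j-l}\kappa^*_{j-l}\,v_j .
\end{equation}
We may assume that $j-l$ is regular. Take $u$ and $g$ from Lemma \ref{scales} at this scale, and put $\Lambda=4^{j-l}\kappa_{j-l}$. Because $\epsilon$ is independent of $(W,\G_n)$, the density of $X+\sqrt uZ$ given $\G_i$ is $P_i=\E[g_W^2\mid\G_i]$.

The vector $\sqrt{P_j}\in L^2(\mathbb R)$ is $\G_j$-measurable. Its mean squared distance from $g_W$ is thus at least the expected conditional variance of $g_W$. By \eqref{low} and \eqref{bulk},
\[
\E\|g_W-\sqrt{P_j}\|^2\ge\tfrac12\E\|g_W-g_{W'}\|^2\ge\Lambda v_j/36 .
\]
Let $W''$ be a conditionally independent copy of $W$ given $\G_{j'}$. Convexity of the squared Hellinger distance and \eqref{up} give
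\[
\E\|g_W-\sqrt{P_{j'}}\|^2\le\E\|g_W-g_{W''}\|^2\le4\Lambda v_{j'}\le\Lambda v_j/144 .
\]
Now use the chain rule, data processing, the bound $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|^2$, and the triangle inequality:
\[
I_{j'}-I_j=I(X;\G_{j'}\mid\G_j)\ge\E\,\mathrm{KL}(P_{j'}\|P_j)\ge\E\|\sqrt{P_{j'}}-\sqrt{P_j}\|^2\ge\Big(\frac16-\frac1{12}\Big)^2\Lambda v_j .
\]
This is \eqref{gain}.

\medskip\noindent\textbf{Step 3}: We sum \eqref{gain} over scales. Put $j_0=m+l+1$. If $j_0>n$, then (i) follows from $D_n\le\frac32n$. Otherwise let $j_{a+1}$ be the least $j\le n$ with $v_j\le v_{j_a}/576$, for as long as one exists, and let $j_b$ be the last index obtained. By \eqref{sandwich}, each gap $j_{a+1}-j_a$ is at most $C\log(L/\delta)$, and so is $n-j_b$.

Let $0\le a\le b-2$ and $j_a\le j<j_{a+1}$. Then
\[
v_{j_{a+2}}\le\frac{v_j}{576},\qquad v_j\ge\frac{v_{j_a}}{576}\ge\frac{4^{-j_a}I_{j_a}}{576}.
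\]
Write $x_a=I_{j_{a+2}}/I_{j_a}-1$. Inequality \eqref{gain} with $j'=j_{a+2}$, together with $\kappa^*_{j-l}\le1$, gives
\[
\kappa^*_{j-l}\le C\,4^l\min\big(1,\,4^{-(j-j_a)}x_a\big).
\]
For all $x\ge0$ we have $\sum_{i\ge0}\min(1,4^{-i}x)\le C\log(1+x)$. Hence
\[
\sum_{a=0}^{b-2}\ \sum_{j=j_a}^{j_{a+1}-1}\kappa^*_{j-l}\le C\,4^l\sum_{a=0}^{b-2}\log\frac{I_{j_{a+2}}}{I_{j_a}}\le2C\,4^l\log\frac{3L^2}\delta .
\]
The left side omits at most $m+l+C\log(L/\delta)$ of the terms $\kappa_1^*,\dots,\kappa_n^*$, each of which is at most one. Since $4^l\le CL^2\log(L/\delta)$, Lemma \ref{scales} proves (i).

\medskip\noindent\textbf{Step 4}: For (ii), take $m=\lceil\log_4(3L^2/\delta)\rceil$. If $C_0$ is large enough, then $D_n\le\frac32n$ gives $m\le n$, and (i) gives $I_m<\delta$. If $Q$ is sub-Gaussian with variance proxy $\nu$, the variational formula for relative entropy shows that the means of $P$ and $Q$ differ by at most $\sqrt{2\nu\,\mathrm{KL}(P\|Q)}$. Consequently
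\[
\mmse(W\mid\F)=v_m+\E\big(\E[X\mid\G_m]-\E[X\mid\F]\big)^2\le\delta+2\nu I_m\le(1+2\nu)\delta.\qedhere
\]
\end{proof}

\subsection{ARMA Mixture of Filters (ARMA-MF)}\label{sec:alg}

An \emph{expert} is a tuple $e=(\alpha',\beta',\mu',n,S)$, where $\mu'$ is a finitely supported law on $[-1,1]$ and $n,S$ are positive integers. Using independent standard Gaussians $\zeta_t$, it forms the perturbed residuals
\[
V^e_t=X_t-\sum_i\alpha'_iX_{t-i}+2^{-n}\zeta_t .
\]
It divides time into blocks of length $S$. Within each block it treats the residuals as if they came from the hidden Markov model
\[
V'_t=\epsilon'_t+U'_t+2^{-n}\zeta_t,\qquad U'_t=\sum_i\beta'_i\epsilon'_{t-i},\qquad\epsilon'_t\text{ i.i.d.\ with law }\mu' .
\]
It computes the posterior mean of $U'_t$ given the earlier residuals of the block, adds $\sum_i\alpha'_iX_{t-i}$, and clips the result to $[-1,1]$. This is its prediction $\tilde X^e_t$. The perturbation makes the filter insensitive to small errors in its parameters.

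\begin{algorithm}[h!]
\caption{ARMA-MF}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a countable set of experts, with positive weights $\pi_e$ summing to one.
\STATE Set $w_e\leftarrow\pi_e$ for all $e$.
\FOR{$t=1,2,\dots$}
\STATE Predict $\tilde X_t=\sum_ew_e\tilde X_t^e\big/\sum_ew_e$.
\STATE Observe $X_t$ and set $w_e\leftarrow w_e\exp\big(-(X_t-\tilde X^e_t)^2/8\big)$ for all $e$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Distances between laws are measured in the Wasserstein metric $\mathcal W_1$. A family of laws is \emph{$d$-dimensional} if it can be covered by $(2/\tau)^d$ balls of radius $\tau$ for every $0<\tau\le1$. A single law is $0$-dimensional, and the laws on $[-1,1]$ supported on at most $s$ points form an $O(s)$-dimensional family.

\begin{theorem}\label{online}
Under the assumptions of Section \ref{assume}:
\begin{enumerate}
\item[(a)] If $B$ has a zero in the open unit disc and $h(\mu)>-\infty$, then $\Ex>0$ and every algorithm has $R_T\ge\Ex T$, even one that knows $\alpha,\beta$ and $\mu$.
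\item[(b)] In all other cases, Algorithm \ref{alg} with all experts having rational entries satisfies $R_T=o(T)$.
\item[(c)] Suppose that $D_n\ge\gamma n-1/\gamma$ for all $n$, where $0<\gamma<1$, and that $\mu$ lies in a given $d$-dimensional family. For $T\ge2$ there is a finite set of experts, depending only on the family and on $T,k,q,L,\gamma$, for which
\[
R_T\le\mathrm{poly}(k,q,d,L,1/\gamma)\cdot\log^2T .
\]
If no family is given, one can achieve $R_T=O(Te^{-c'\sqrt{\log T}})$, where $c'=c'(L,\gamma)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{regret} and Theorem \ref{main}(b).

\medskip\noindent\textbf{Step 1}: Put $U_t=\sum_i\beta_i\epsilon_{t-i}$ and $V_t=\epsilon_t+U_t+2^{-n}\zeta_t$, and define
\[
\rho(n,S)=\frac1S\sum_{t=1}^S\mmse(U_t\mid V_1,\dots,V_{t-1}).
\]
Call an expert \emph{$\tau$-close} if $\|\alpha-\alpha'\|_1$, $\|\beta-\beta'\|_1$ and $\mathcal W_1(\mu,\mu')$ are all at most $\tau\le1$. The squared loss on $[-1,1]$ is $\frac18$-exp-concave, so the loss of Algorithm \ref{alg} exceeds that of expert $e$ by at most $8\log(1/\pi_e)$ \cite{CL06}. By Lemma \ref{transfer} below, each $\tau$-close expert gives
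\begin{equation}\label{master}
R_T\le8\log(1/\pi_e)+(T+S)\big(\rho(n,S)+CL^3S2^n\tau\big).
\end{equation}

\noindent\textbf{Step 2}: In case (b), Theorem \ref{main} shows that the moving average $\epsilon_t+U_t$ is recoverable. Fix $\delta>0$. Some bounded continuous function of finitely many preceding values of this series, say $s$ of them, estimates $U_t$ with mean squared error at most $\delta$. For large $n$, its error on the perturbed values is at most $2\delta$. Thus $\rho(n,S)\le2\delta+sL^2/S$. Choose $S$ large, and then a rational expert with $\tau$ small. Now \eqref{master} gives $\limsup_TR_T/T\le4\delta$, which proves (b).

\medskip\noindent\textbf{Step 3}: For (c), set
\[
n=\big\lceil2C_0L^2\gamma^{-2}\log^2(LT)\big\rceil,\qquad S=T,\qquad\delta=\frac{2q(n+1)}T,\qquad\tau=\frac{2^{-n}}{L^3T^2}.
\]
If $\delta>1/2$, the trivial bound $R_T\le4T$ suffices. Otherwise Lemma \ref{block} below gives $\rho(n,T)\le CL^2\delta$. Put uniform weights on a $\tau$-net of the parameters, using finitely supported laws. Assumption 1 implies $\|\alpha\|_1\le2^k$, so the logarithm of the size of the net is at most $C(k+q+d)(k+n+\log(qLT))$. Substituting in \eqref{master} proves the first bound.

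If no family is given, use a $\tau$-net of all laws on $[-1,1]$, whose size has logarithm $O(\tau^{-1}\log(1/\tau))$. Take
\[
n=\lfloor\tfrac12\log_2T\rfloor,\qquad\delta=e^{-c'\sqrt{\log T}},\qquad S=\lceil2q(n+1)/\delta\rceil,\qquad\tau=\delta2^{-n}/S .
\]
For small $c'$ and large $T$, Lemma \ref{block} applies, and \eqref{master} gives $R_T\le T^{1/2+o(1)}+O(\delta T)$.
\end{proof}

\noindent\textbf{Remark}: Given Theorem \ref{main}, sublinear regret in case (b) is also attained by the universal predictors for bounded ergodic series of \cite{GL02}.

\begin{lemma}\label{transfer}
A $\tau$-close expert satisfies $\sum_{t=1}^T\E(W_t-\tilde X^e_t)^2\le(T+S)\big(\rho(n,S)+CL^3S2^n\tau\big)$.
\end{lemma}

\begin{proof}
By stationarity it suffices to treat one block. Couple the noise sequences as i.i.d.\ pairs with $\E|\epsilon_t-\epsilon'_t|\le\tau$. Then $|U_t|,|U'_t|\le L$ and $\E|U_t-U'_t|\le L\tau$.

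Given both noise sequences, the vectors $V,V',V^e\in\mathbb R^S$ are Gaussian with covariance $4^{-n}$ times the identity. The expected $\ell_1$ distances between their means are at most $CLS\tau$. So the expected total variation distances between these conditional laws are at most $CLS2^n\tau$.

Consider any causal rule with values in $[-L,L]$. Its average squared errors in estimating $U$ from $V$, $U'$ from $V'$, and $U$ from $V^e$ therefore differ by at most $CL^3S2^n\tau$. The optimal error in the first problem is $\rho(n,S)$, and the expert's rule is optimal in the second. Hence its error in the third is at most $\rho(n,S)+CL^3S2^n\tau$. The autoregressive part of the prediction is off by at most $\tau$, which adds at most $CL\tau$. Clipping cannot increase the error, since $|W_t|\le1$.
\end{proof}

\begin{lemma}\label{block}
If $0<\delta\le1/2$, $D_n\ge C_0L^2\log^2(L/\delta)$ and $S\ge2q(n+1)/\delta$, then $\rho(n,S)\le CL^2\delta$.
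\end{lemma}

\begin{proof}
Let $t$ be uniform on $\{1,\dots,S\}$ and independent of everything else. We apply Lemma \ref{growth} with
\[
W=U_t+2^{-n}\zeta_t,\qquad X=V_t,\qquad\F=\sigma(t,V_1,\dots,V_{t-1}),
\]
and with $\G_j$ generated by $\F$ and the $Y^i_s$ for $1-q\le s<t$ and $0\le i\le j$.

For $j\le n$, the error of $\hat W_j=\sum_i\beta_iY^j_{t-i}$ is a centered Gaussian of variance at most $L^24^{-j}$, so \eqref{tail} holds. Lemma \ref{balance}, applied to the series $V$ with $\Xi=(\epsilon,\zeta)$, $s=q$ and trivial $\F_0$, gives
\[
I_j\le\frac{q(j+1)}S+\frac{4^jv_j}2,
\]
so \eqref{bal} holds. Given $\F$, the variable $X$ is the sum of a variable in $[-L,L]$ and an independent Gaussian of variance at most one. Part (ii) of Lemma \ref{growth} with $\nu=L^2+1$ now yields $\rho(n,S)\le\mmse(W\mid\F)\le CL^2\delta$.
\end{proof}

\section{Additional results}

\subsection{Adversarial noise}
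If the noise has an atom at zero, we can drop independence, stationarity and the zero-mean assumption. The best coefficients in hindsight may then differ from those that generated the signal, and we compete with all coefficients.

\begin{theorem}\label{adv}
Let \eqref{arma} hold for $1\le t\le T$, with arbitrary coefficients and initial values, and with all signals and noise terms in $[-1,1]$. Suppose that an adaptive adversary chooses the distribution of each $\epsilon_t$, subject to $\mathbb P(\epsilon_t=0\mid\text{past})\ge p>0$. Let $d=k+2q$. There is a prediction strategy, depending only on $k,q$ and $T$, such that
\[
\E\sup_{\alpha',\beta'}\Big[\sum_{t=1}^T\big((X_t-\tilde X_t)^2-f_t(\alpha',\beta')\big)-\|(\alpha',\beta')\|_2^2\Big]\le17d\log(T+1)+\frac{2qd}p .
\]
\end{theorem}

\begin{proof}
We use two known results. B\'ezout's inequality \cite{Hei83} says that if $\mathcal V$ is an irreducible complex affine variety and $P$ has degree at most $T+1$, then the degrees of the irreducible components of $\mathcal V\cap\{P=0\}$ sum to at most $(T+1)\deg\mathcal V$. The Vovk--Azoury--Warmuth forecaster \cite{Vov01}, with labels and $k+q$ features in $[-1,1]$, has regret at most $\|w\|_2^2+(k+q)\log(T+1)$ against every coefficient vector $w$.

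\medskip\noindent\textbf{Step 1}: Treat the coefficients and the $q$ initial noise terms as an unknown $\theta\in\mathbb C^d$. Running \eqref{arma} on the observed signals expresses the noise as $\epsilon_t(\theta)=X_t-W_t(\theta)$. The polynomial $W_t(\theta)$ has degree at most $t+1$ and is known before round $t$.

An expert holds a set $\mathcal T$ of at most $d$ rounds and an irreducible variety $\mathcal V$, initially $\mathbb C^d$. Start with one expert for each $\mathcal T$, with equal weights. There are at most $(T+1)^d$ of them.

Call round $t\ge1$ \emph{clear} for an expert if $W_t(\theta)$ is constant on its variety. After a clear round, the expert records the real part of $\epsilon_t(\theta)$, $\theta\in\mathcal V$. In a round that follows $q$ consecutive clear rounds, it runs the forecaster on the last $k$ signals and the last $q$ recorded values, and clips the prediction to $[-1,1]$. In other rounds it predicts $0$.

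After each round $t\in\mathcal T$, replace the expert by one descendant for each irreducible component $\mathcal V'$ of $\mathcal V\cap\{\epsilon_t(\theta)=0\}$. This descendant inherits the records and a fraction $\deg\mathcal V'/((T+1)\deg\mathcal V)$ of the weight. Aggregate as in Algorithm \ref{alg}.

By B\'ezout's inequality, splitting does not increase the total weight. Along any line of descent the fractions telescope to at least $(T+1)^{-d}$. The usual potential argument therefore bounds the regret against each line by $16d\log(T+1)$.

\medskip\noindent\textbf{Step 2}: Consider the line that splits exactly at the unclear rounds with $\epsilon_t=0$, and always keeps a component containing the true $\theta$. Each split intersects $\mathcal V$ with the zero set of a polynomial that is nonconstant on it, so the dimension drops. There are thus at most $d$ splits, and this line is among those maintained by the strategy. All its recorded values are true noise terms.

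Let $N$ be its number of unclear rounds. Whether a round is clear is determined by the past, and each unclear round causes a split with conditional probability at least $p$. Hence $\E N\le d/p$. The line skips the forecaster in at most $q(N+1)$ rounds, and loses at most one in each. In the other rounds its features are those used by $f_t$. The quantity in the theorem is therefore at most
\[
16d\log(T+1)+(k+q)\log(T+1)+q(d/p+1).\qedhere
\]
\end{proof}

\subsection{Application to specific noise laws and losses}
For $|\epsilon|\le1$ we have $D_n=n\log2-H(\lfloor2^n\epsilon\rfloor)+O(1)$, where $H$ is Shannon entropy. To see this, put $N=\lfloor2^n\epsilon\rfloor$ and $Y=2^n\epsilon+Z$, and note that $H(N\mid Y)$ and $I(\epsilon;Y\mid N)$ are bounded. So the condition in Theorem \ref{online}(c) holds for some $\gamma$ exactly when the upper information dimension $\limsup_nH(\lfloor2^n\epsilon\rfloor)/(n\log2)$ is below one.

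Consider $X_t=\epsilon_t+2\epsilon_{t-1}$, with a known symmetric noise law on $[-\frac14,\frac14]$. Every fixed linear predictor has regret at least $3\sigma^2T$. Theorem \ref{online} gives the following.
\begin{center}
\begin{tabular}{ll}
\hline
Noise law & Best possible regret\\
\hline
uniform & $\Theta(T)$\\
density proportional to $1/(|x|\log^3(1/|x|))$ & $\Theta(T)$\\
density proportional to $1/(|x|\log^2(1/|x|))$ & $o(T)$\\
any law with a nonzero singular part & $o(T)$\\
uniform mixed with any positive amount of a Cantor law & $O(\log^2T)$\\
\hline
\end{tabular}
\end{center}
The first row meets all the assumptions of \cite{AHMS13} except the one on $\beta$, so it is a counterexample to the unrestricted conjecture.

Our upper bounds transfer to other losses. By \eqref{regret} and Cauchy--Schwarz, $\sum_t\E|\tilde X_t-W_t|\le\sqrt{TR_T}$. For any sequence of $1$-Lipschitz losses, the same predictions thus have expected regret at most $\sqrt{TR_T}$ against the generating model.

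\section{Conclusion and discussion}
For linear series with i.i.d.\ noise, the possibility of recovering the noise from the past is now characterized. With finite entropy, nonlinear predictors can recover it only when linear ones can. With entropy $-\infty$, they can always recover it. The same criterion decides when the ARMA benchmark of \cite{AHMS13} can be matched.

Three questions remain. First, our guarantees are statistical. The $O(\log^2T)$ bound uses $\exp(O(\log^2T))$ experts, and the strategy of Theorem \ref{adv} uses exact real arithmetic. We have not given a polynomial-time algorithm with these rates.

Second, we do not know whether the rates in Theorems \ref{main}(c) and \ref{online}(c) are optimal. Replacing $\log^2(L/\delta)$ by $\log(L/\delta)$ in Lemma \ref{growth} would give regret $O(\log T)$ with polynomially many experts for fixed model parameters.

Third, dependent noise needs a different criterion. If the $X_t$ are independent random signs and $\epsilon_t=-\sum_{j\ge1}(-2)^{-j}X_{t+j}$, then $X_t=\epsilon_t+2\epsilon_{t-1}$. Here the law of $\epsilon_t$ given the earlier noise is a point mass, yet $\epsilon_t$ is independent of $X_t,X_{t-1},\dots$. A characterization that covers dependent or vector-valued noise would be of interest.

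\end{document}
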